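# One Head Suffices: A Short Proof that k-FloydNet Is Equivalent to k-FWL

Claude

*Autonomous unpublished manuscript*

## Abstract

Determining which graphs a neural architecture can tell apart is a basic question in graph learning. Yu, Zeng and Ye introduced k-FloydNet and stated that it is equivalent to the k-Folklore Weisfeiler-Lehman test (k-FWL). Their argument leaves out the injectivity of the attention update. We give a complete proof of about one page. It stores each color as one real number, uses one attention head, and sets every feed-forward sublayer to zero. The idea is to make keys equal to values, so that attention computes the logarithmic derivative of a moment generating function. The only external result needed is that a nonzero real-analytic function vanishes on a null set. The proof covers every $k$ and both combine operations, with softmax, normalization and residual connections in place. A single network of width three matches k-FWL, round for round, on all finite graphs with rational features.

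## 1 Introduction

The Weisfeiler-Lehman (WL) hierarchy is the standard measure of expressive power for graph networks (Xu et al., 2019; Morris et al., 2019). Showing that a network is no stronger than a WL test is usually a routine induction. The converse is harder, because one must find weights for which a layer never merges two different colors.

For k-FloydNet (Yu et al., 2026a), the converse faces two obstacles. The first is **additive combination**. By default, the $k$ states attached to a pivot are projected and added, so uniform attention sees only their separate averages. It confuses $\{\!\{(0,0),(1,1)\}\!\}$ with $\{\!\{(0,1),(1,0)\}\!\}$. The second is **normalization**: softmax sees proportions, while k-FWL counts.

The original argument checks that the update is sensitive to tuple order, symmetric in the pivots, and nonlinear. These properties do not imply injectivity. The current arXiv version (Yu et al., 2026b) claims only the upper bound, and remarks that exact simulation would need further assumptions or an injective aggregator.

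We show that the original theorem holds for the architecture as defined. The exponential in softmax turns the sum of $k$ keys into a product, which retains their joint distribution. One recognizable pivot then converts proportions into counts.

Our contributions are:

1. We give a complete proof of the equivalence for all $k$. It needs no approximation theorem, no number theory, and no recoding of colors between layers.
2. We show that one head and width three suffice, with weights independent of the graph size.
3. We deduce that almost every choice of weights works, and that the SuperNode readout has the same distinguishing power.

## 2 The k-FloydNet Architecture

### 2.1 Tuples and Their Colors

Fix $k\ge1$. A graph has a finite nonempty vertex set $V$ and real features of fixed dimensions. For a tuple $e=(v_1,\dots,v_k)\in V^k$ and a pivot $p\in V$, let $e[i\leftarrow p]$ be $e$ with $v_i$ replaced by $p$. Each tuple is understood to belong to a specified graph.

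The *atomic type* $\tau(e)\in\mathbb R^m$ lists, by position, the graph, node, edge and hyperedge features on $e$, and records which entries of $e$ are equal. Equality is part of the usual k-FWL initialization, and can be supplied as a diagonal edge feature (Yu et al., 2026b). The test and the network both start from $\tau$.

**Definition 1** (k-FWL). *Set $C^0(e)=\tau(e)$ and*

$$C^{\ell+1}(e)=\Big(C^\ell(e),\ \{\!\{c^\ell(e,p):p\in V\}\!\}\Big),\qquad c^\ell(e,p)=\big(C^\ell(e[i\leftarrow p])\big)_{i=1}^k. \tag{1}$$

*The test distinguishes two graphs at round $\ell$ if their multisets of colors $C^\ell$ differ. A network distinguishes them at layer $\ell$ if their multisets of layer-$\ell$ states differ.*

### 2.2 The FloydBlock

The initial state is $R^0_e=\mathrm{MLP}(\tau(e))\in\mathbb R^d$. This MLP consists of two affine maps with a GELU between them, and has at least two hidden units.

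Given states $R$, a block computes $\hat R=\mathrm{Norm}(R)$. Each head, of dimension $d_h$, then forms

$$\mathbf q_e=W^Q\hat R_e,\qquad \mathbf k_{e,p}=\mathcal C\big(W^K_i\hat R_{e[i\leftarrow p]}\big)_{i=1}^k,\qquad \mathbf v_{e,p}=\mathcal C\big(W^V_i\hat R_{e[i\leftarrow p]}\big)_{i=1}^k,$$

$$\mathbf o_e=\sum_{p\in V}\operatorname{softmax}_p\!\Big(\langle\mathbf q_e,\mathbf k_{e,p}\rangle/\sqrt{d_h}\Big)\,\mathbf v_{e,p}. \tag{2}$$

The combine operation $\mathcal C$ is the sum or the coordinatewise product. With the head outputs concatenated, the block returns

$$R'_e+\mathrm{FFN}(\mathrm{Norm}(R'_e)),\qquad\text{where } R'_e=R_e+W^O\mathbf o_e. \tag{3}$$

Each block has its own weights, and arithmetic is exact.

### 2.3 Normalization

RMSNorm maps $z$ to $z/\sqrt{\|z\|^2/d+\varepsilon}$, for a fixed $\varepsilon\ge0$ and with $0/0=0$. LayerNorm does the same after subtracting the mean of the coordinates. Our construction sets their learnable gains to one and shifts to zero. The third option of Yu et al., QK-Norm, normalizes queries and keys instead. Appendix A treats it, for $d_h\ge3$.

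## 3 Theoretical Analysis of k-FloydNet

**Theorem 1** (k-FloydNet is equivalent to k-FWL). *Fix $k\ge1$, $d\ge3$, any number of heads, either combine operation, and any normalization from Section 2.3. Let $\mathcal G$ be a countable family of graphs. Below, $\ell\ge0$ is arbitrary and $e,f$ range over the tuples of graphs $G,H\in\mathcal G$.*

*(a) For all weights, $C^\ell(e)=C^\ell(f)$ implies $R^\ell_e=R^\ell_f$.*

*(b) There is a single choice of weights for which $R^\ell_e=R^\ell_f$ implies $C^\ell(e)=C^\ell(f)$, provided that $k\ge2$ or $|V(G)|=|V(H)|$.*

*Consequently, for every $k\ge1$, this network distinguishes two graphs of $\mathcal G$ at layer $\ell$ exactly when k-FWL distinguishes them at round $\ell$. No choice of weights distinguishes more.*

Taking $\mathcal G$ to be an arbitrary pair of graphs gives Theorems 1 and 3 of Yu et al. (2026a). One may also take all finite graphs with rational features. The proviso in (b) is necessary: for $k=1$, featureless graphs on one and two vertices have equal states but different round-one colors.

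*Proof Sketch.* We keep all states on one line in $\mathbb R^d$, so that each is a number $x_e$. One head encodes the $k$ numbers at a pivot as a scalar, which serves as both key and value. The updated state is an analytic function of the attention temperature and the output weight. This function determines both $x_e$ and the distribution of the pivot codes. Countably many distinct analytic functions take distinct values at some common point, and that point supplies the weights. Section 4 gives the full proof. $\square$

**Corollary 1** (3-WL Expressiveness). *FloydNet, the case $k=2$, has exactly the distinguishing power of 3-WL.*

This follows because 2-FWL and 3-WL distinguish the same pairs of graphs (Cai et al., 1992; Grohe, 2021). Appendix B treats random weights and the SuperNode readout.

## 4 Proof of the Equivalence

### 4.1 Two Elementary Facts

**Lemma 1** (Generic Evaluation). *Given countably many real-analytic functions on $\mathbb R^r$, there is a point at which any two that differ as functions take different values.*

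*Proof.* A real-analytic function on $\mathbb R^r$ that is not identically zero has a zero set of Lebesgue measure zero (see Mityagin, 2020). Choose a point outside the zero sets of the countably many nonzero differences. $\square$

The second fact is due to Furuya et al. (2024, Lemma 6; 2026, Lemma D.9). We include its proof.

**Lemma 2** (Attention Determines a Distribution). *A finitely supported probability distribution $\mu$ on $\mathbb R$ is determined by the analytic function*

$$h_\mu(t)=\frac{\sum_s\mu(s)\,s\exp(ts)}{\sum_s\mu(s)\exp(ts)}.$$

*Proof.* Let $M_\mu$ be the denominator. Since $h_\mu=(\log M_\mu)'$ and $M_\mu(0)=1$, the function $h_\mu$ determines $M_\mu$. If $\mu\ne\nu$, let $s$ be the largest point at which they differ. Then $\exp(-ts)\big(M_\mu(t)-M_\nu(t)\big)\to\mu(s)-\nu(s)\ne0$ as $t\to\infty$, so $M_\mu\ne M_\nu$. $\square$

### 4.2 Proof of Theorem 1

**Part (a).** The initial state is a function of $\tau(e)$. By (2) and (3), each later state of $e$ is a function of its previous state and of the multiset, over $p$, of the vectors $(R_{e[i\leftarrow p]})_{i=1}^k$. The claim follows from (1) by induction.

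**Part (b).** Put

$$u=\sqrt{d/2}\,(1,-1,0,0,\dots,0),\qquad w=\sqrt{d/6}\,(1,1,-2,0,\dots,0).$$

These vectors of $\mathbb R^d$ are orthogonal, with mean zero and squared norm $d$. Hence LayerNorm and RMSNorm both satisfy

$$\mathrm{Norm}(w+xu)=\rho(x)(w+xu),\qquad \rho(x)=(1+\varepsilon+x^2)^{-1/2}.$$

Note that $\rho>0$ and that $x\rho(x)$ is strictly increasing. Since $u,w$ are linearly independent, for any reals $\alpha,\beta$ some linear functional maps

$$\mathrm{Norm}(w+xu)\ \longmapsto\ \rho(x)(\alpha+\beta x)\qquad\text{for all }x. \tag{4}$$

We choose the weights layer by layer, so that (b) holds and every state has the form $w+x_eu$. There are only countably many tuples to consider.

**Base Case.** Apply Lemma 1 to the linear functions $b\mapsto\langle b,\tau(e)\rangle$. This gives $b$ for which $x_e=\langle b,\tau(e)\rangle$ determines $\tau(e)$. The initial MLP computes $w+x_eu$ exactly, because $\mathrm{GELU}(z)-\mathrm{GELU}(-z)=z$.

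**Inductive Step.** Suppose that $R^\ell_e=w+x_eu$ satisfies (b). Write $y_{e,p}=(x_{e[i\leftarrow p]})_{i=1}^k$.

*Step 1: Encode each pivot.* For $a,y\in\mathbb R^k$, define

$$s_a(y)=\mathcal C\big(\rho(y_i)(1+a_iy_i)\big)_{i=1}^k.$$

As a polynomial in $a$, this determines $y$. For the sum, the coefficient of $a_i$ is $y_i\rho(y_i)$. For the product, the coefficient of $a_i$ divided by the constant term is $y_i$. By Lemma 1, fix $a$ so that $s_a$ is injective on the set of all vectors $y_{e,p}$. Let $\mu_e$ be the distribution of $s_a(y_{e,p})$ for a uniformly random pivot $p$.

*Step 2: Attend once.* Let $t,\delta$ be real parameters. We use only the first coordinate of the first head. By (4), choose $W^Q$ to output $\sqrt{d_h}\,t\rho(x)$, and choose $W^K_i=W^V_i$ to output $\rho(x)(1+a_ix)$. The key and the value at pivot $p$ then both equal $s_a(y_{e,p})$. Let $W^O$ send this coordinate to $\delta u$, and set all other attention weights and the FFN to zero. By (2) and (3), the new state is $w+x'_eu$, where

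$$x'_e=x_e+\delta\,h_{\mu_e}\big(t\rho(x_e)\big). \tag{5}$$

The right side is an analytic function of $(t,\delta)$. Setting $\delta=0$ recovers $x_e$. Since $\rho(x_e)>0$, the function then gives $h_{\mu_e}$, and hence $\mu_e$ by Lemma 2. By Lemma 1, fix $(t,\delta)$ so that, for all $e,f$,

$$x'_e=x'_f\quad\Longrightarrow\quad x_e=x_f\ \text{ and }\ \mu_e=\mu_f.$$

*Step 3: Read off the color.* Suppose that $x'_e=x'_f$, with $e,f$ as in (b). By induction, the round-$\ell$ color of a tuple of $G$ or $H$ is a function of its number $x$. Thus $C^\ell(e)=C^\ell(f)$. Since $s_a$ is injective, $c^\ell(e,p)$ and $c^\ell(f,p)$ also have the same distribution under uniform pivots.

The numbers of pivots agree as well. For $k=1$ this is assumed. For $k\ge2$, the vector $c^\ell(e,p)$ contains $\tau(e[1\leftarrow p])$, which records whether $p=v_2$. That event has probability $1/|V|$, so the distribution determines $|V|$.

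Equal distributions on equally many pivots give equal multisets. By (1), $C^{\ell+1}(e)=C^{\ell+1}(f)$, which completes the induction.

**Conclusion.** For graphs of equal order, (a) and (b) give a bijection between colors and states. Their color multisets therefore differ exactly when their state multisets do. For graphs of different orders, the multisets have different sizes, so both the test and the network distinguish them. By (a), no weights distinguish more. $\square$

## 5 Related Work

### 5.1 Architectures with Folklore WL Power

Maron et al. (2019) simulate the folklore test using power-sum encodings approximated by MLPs. For $k=2$, Hordan et al. (2024) reduce that architecture to scalar features, using a density argument followed by analyticity.

The closest result for attention is that of Müller et al. (2024). They prove that the Edge Transformer simulates 2-FWL at each fixed graph size, encoding pairs of colors by products of value vectors. Guichaoua and Laine (2026) treat an extension with LayerNorm or RMSNorm on graphs of bounded size, allowing widths to grow, and also prove an approximation theorem.

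These constructions rely on a product of the states at a pivot, which additive Pivotal Attention does not supply in its values. We know of no earlier complete proof for k-FloydNet. The simplification in ours comes from its weak induction hypothesis: different colors need only have different numbers. The output of one attention step is then already a valid input to the next, so no color code has to be designed, approximated or restored.

### 5.2 Generic Weights and Injective Attention

Several ingredients of the proof are known. Generic analytic parameters were used for WL simulation by Amir et al. (2023) and Bravo et al. (2024). The latter give a short proof for 1-WL and the non-folklore hierarchy, in which an activation function restores linear independence over $\mathbb Q$ at every layer. Our choice of $\delta$ resembles the irrational self-weight in GIN (Xu et al., 2019).

Lemma 2 comes from the work of Furuya et al. (2024; 2026) on transformer universality. Stoll et al. (2025) use softmax to encode multisets for the node-level generalized-distance WL test, by way of the Lindemann–Weierstrass theorem. Recovering a count from one marked token is a familiar device (Weiss et al., 2021), as is carrying a constant component through a normalization layer. Part (a) is the standard induction, and appears in Yu et al. (2026b).

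What we add is the construction leading to (5), in which one residual attention step performs a whole k-FWL round.

## 6 Conclusion and Future Work

The equivalence of k-FloydNet and k-FWL follows from one scalar update and two elementary facts. Pivotal Attention alone provides the required expressive power.

The result concerns exact arithmetic and gives no lower bound on the distance between distinct states. Future work could determine the precision needed at constant width, and whether training finds weights that separate colors well.

# Appendix

## A The QK-Norm Variant

In this variant, $\hat R=R$. The query and each of the $k$ projected keys are instead passed through LayerNorm or RMSNorm, with learnable gains. Only Steps 1 and 2 change, because keys and values now agree only to first order, up to an affine map.

Define $u',w'\in\mathbb R^{d_h}$ in the same way as $u,w$. Let $W^Q$ map $u\mapsto0$ and $w\mapsto w'$. The normalized query is then constant, with nonzero first coordinate. Choose its gain so that it becomes $(t\sqrt{d_h},0,\dots,0)$. Let $W^K_i=W^V_i$ map $u\mapsto a_iu'$ and $w\mapsto w'$. Keep $W^O$ and the FFN as before. The update has the form

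$$x'_e=x_e+\delta\,o_e(a,t),$$

which is analytic in $(a,t,\delta)$.

The first coordinates of the combined key and value both have the form $\mathcal C(g(a_iy_i))_{i=1}^k$. For the key, $g(z)=\rho(z)(w'_1+zu'_1)$. For the value, $g(z)=w'_1+zu'_1$. In both cases $g(0)$ and $g'(0)$ are nonzero. The key and value therefore expand as

$$A+B\langle a,y\rangle+O(\|a\|^2)\qquad\text{and}\qquad A'+B'\langle a,y\rangle+O(\|a\|^2),$$

where $A,A',B,B'$ do not depend on $y$, and $B,B'\ne0$.

By Lemma 1, fix $b$ so that $\langle b,\cdot\rangle$ is injective on the vectors $y_{e,p}$. Let $\mu_e$ be the distribution of $\langle b,y_{e,p}\rangle$. Softmax ignores a constant added to all scores, so for each fixed $t$,

$$o_e\big(\eta b,\ t/(B\eta)\big)=A'+B'\eta\,h_{\mu_e}(t)+O(\eta^2)\qquad(\eta\to0).$$

Thus the function $(a,t,\delta)\mapsto x'_e$ determines $x_e$ and $h_{\mu_e}$, and hence $\mu_e$. Lemma 1 gives parameters at which its value determines $(x_e,\mu_e)$. Step 3 applies with $\langle b,\cdot\rangle$ in place of $s_a$. $\square$

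## B Further Consequences

Theorem 1 does not depend on this appendix.

### B.1 Random Weights

**Corollary 2** (Almost All Weights Work). *In Theorem 1, fix the depth, and use GELU feed-forward layers with LayerNorm or RMSNorm and $\varepsilon>0$. Then (b) holds at all layers for Lebesgue-almost every choice of weights.*

*Proof.* Let $e,f$ be as in (b), with $C^\ell(e)\ne C^\ell(f)$. The function $\|R^\ell_e-R^\ell_f\|^2$ is analytic in the weights, and Theorem 1 shows that it is not identically zero. Its zero set is therefore null. There are only countably many triples $(e,f,\ell)$. $\square$

### B.2 The SuperNode Readout

Let $G^+$ be $G$ with an extra vertex $*$. Give $*$ a feature that no ordinary vertex in $\mathcal G$ has, and give fixed features to the edges and hyperedges containing it. The *SuperNode readout* is the state of $(*,\dots,*)$ in $G^+$.

**Corollary 3** (SuperNode Readout). *If k-FWL does not distinguish $G,H\in\mathcal G$ at round $\ell$, their layer-$\ell$ readouts agree for all weights. If it does, the network of Theorem 1 for $\{G^+:G\in\mathcal G\}$ gives them different readouts at layer $\ell+k$.*

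*Proof.* Write $C_+$ for colors in $G^+$. For $e\in V^k$ and $S\subseteq\{1,\dots,k\}$, let $e^S$ be $e$ with the positions in $S$ replaced by $*$. Then $C^\ell(e)$ determines $C^\ell_+(e^S)$ for every $S$. This holds at $\ell=0$ because the new features are fixed. The inductive step follows from (1) and the identities

$$e^S[i\leftarrow p]=(e[i\leftarrow p])^{S\setminus\{i\}}\quad(p\in V),\qquad e^S[i\leftarrow *]=e^{S\cup\{i\}}.$$

If $G$ and $H$ are not distinguished, they share a round-$\ell$ color. Taking $S=\{1,\dots,k\}$ and applying Theorem 1(a) proves the first claim.

For the second claim, note that Theorem 1(b) needs no proviso on the graphs $G^+$, since the event $p=*$ reveals the order in Step 3. So the readout at layer $\ell+k$ determines $C_+^{\ell+k}(*,\dots,*)$.

By (1), $C_+^{j+1}(e)$ determines the multiset of $C_+^j(e[i\leftarrow p])$ over all pivots, for each $i$. Applying this for $i=1,\dots,k$ in turn recovers the multiset of colors $C_+^\ell$ of all tuples of $G^+$. Discard those whose atomic type shows a $*$.

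For each remaining tuple, $C_+^\ell(e)$ determines $C^\ell(e)$. This follows by induction, deleting the recognizable entry of the pivot $*$ from the multiset in (1). The readout therefore determines the multiset of round-$\ell$ colors of $G$. $\square$
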